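\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exe}[thm]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Haus}{\textnormal{Haus}}

\title{Mass localization through a countable base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Le Gouic proved a consistency theorem for the smallest set of mass at least $1-\alpha$ in a stable class of closed subsets of a Polish space. We give an elementary proof. His compactness argument, which builds a limit of conditional measures and studies its support, is replaced by one inequality for finite unions of basic open sets. Existence, consistency of the size and consistency of the minimizers then hold in any separable metric space. We also show that some complements to the main inequality fail as originally printed, and we prove corrected versions of them.
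\end{abstract}

\tableofcontents

\section{Introduction}

Let $\mu$ be a Borel probability measure on a separable metric space $(E,d)$, and let $0<\alpha<1$. To localize the mass of $\mu$ is to minimize a size $\tau(B)$ over the sets $B$ of a class $\F$ that satisfy $\mu(B)\geq 1-\alpha$. The question of consistency is whether the minimum and the minimizers can be recovered from approximations $\mu_n$ of $\mu$, such as empirical measures.

A first line of work measures size by volume in $\mathbb{R}^d$. Convex sets of the plane are treated in \cite{Har}, ellipsoids in \cite{Nol91}, and Glivenko--Cantelli classes in \cite{Pol}. A second line trims the measure, using half spaces \cite{Nol92} or a $k$-means criterion \cite{CGM}.

The article \cite{LG} allows an abstract size function on a Polish space, and assumes no uniform law of large numbers. The main step there is to show that a limit of sets $B_n$ with $\mu_n(B_n)\geq1-\alpha$ has $\mu$-mass at least $1-\alpha$. This is done in four stages. The measures $\mu_n(\cdot|B_n)$ are shown to be tight, Prokhorov's theorem provides a limit measure, a lemma locates its support, and an estimate in the Prokhorov metric carries the mass back to $\mu$. We know of no later proof.

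Our purpose is to remove these four stages.

\subsection{Definitions}

The notions used in this article are those of \cite{LG}. We write $B^\eps=\{x\in E; d(x,B)<\eps\}$ and $\Haus(A|B)=\inf\{\eps>0;A\subset B^\eps\}$. A subsequence is given by any indices $n_k\to\infty$.

\subsubsection{Stable set}

For closed sets $B_n$, the notation $\lim_n B_n$ stands for the lower limit $\bigcap_{\eps>0}\bigcup_{k}\bigcap_{n\geq k}B_n^\eps$. In other words,
\begin{equation}\label{eq:lim}
x\notin\lim_nB_n \iff \text{some neighborhood of $x$ is disjoint from infinitely many $B_n$.}
\end{equation}
This limit is closed, and it can only grow when one passes to a subsequence.

\begin{defn}[Stable set]
A class $\F$ of closed sets is \textbf{stable} if it contains $E$ and every sequence in $\F$ has a subsequence whose limit lies in $\F$.
\end{defn}

\subsubsection{Size function}

\begin{defn}[Size function]
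A \textbf{size function} is a map $\tau:\F\to[0,\infty]$ such that, for sets $A,B,A_n$ of $\F$,
\begin{itemize}
\item[(H1)] $A\subset B$ implies $\tau(A)\leq\tau(B)$;
\item[(H2)] if $A_n$ decreases to $B$, $\tau(A_1)<\infty$ and $\Haus(A_n|B)\to0$, then $\tau(A_n)\to\tau(B)$;
\item[(H3)] if $B=\lim_nA_n$, then $\tau(B)\leq\liminf_n\tau(A_n)$.
\end{itemize}
\end{defn}

A limit of elements of $\F$ may fall outside $\F$, where its size is not yet defined. For a closed set $B\notin\F$ we put
\begin{equation}\label{eq:ext}
\tau(B)=\inf\{\tau(A);A\in\F,\ B\subset A\}.
\end{equation}
By (H1), this formula also holds for $B\in\F$.

From now on, $\F$ is a stable class and $\tau$ is a size function. We set
\[
\tau^\alpha=\inf\{\tau(A);A\in\F,\ \mu(A)\geq1-\alpha\},
\]
and denote by $\mathcal{S}^\alpha$ the set of minimizers. The same objects for $\mu_n$ are $\tau_n^\alpha$ and $\mathcal{S}_n^\alpha$. Finally,
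\begin{equation}\label{eq:left}
\tau^{\alpha-}:=\lim_{\eps\to0^+}\tau^{\alpha-\eps}=\inf\{\tau(A);A\in\F,\ \mu(A)>1-\alpha\}.
\end{equation}

\subsection{Overview of the main result}

The main result of \cite{LG} is that, for empirical measures and more generally for $\tau$-tight sequences, almost surely
\begin{equation}\label{eq:main}
\tau^\alpha\leq\liminf_n\tau_n^\alpha\leq\limsup_n\tau_n^\alpha\leq\tau^{\alpha-}.
\end{equation}
We prove it with no additional hypothesis, and without completeness of $E$.

The idea is to bound the mass of the \emph{complement} of $\lim_nB_n$. By \eqref{eq:lim}, this complement is covered by basic open sets that miss infinitely many $B_n$. After a diagonal extraction, any finite union $V$ of such sets satisfies $\mu_n(V\cap B_n)\to0$, and so
\[
\mu(V)\leq\liminf_n\mu_n(V)\leq\alpha.
\]
No compact set and no limit measure has to be produced.

The ingredients are classical. Extraction over a countable base is the device behind Kuratowski's selection theorem for closed sets \cite[Section 5.2]{Beer}. The analogous mass bound for the \emph{upper} limit of the $B_n$ is a case of Fatou's lemma for weakly converging measures \cite{FKZ}; see also \cite{SW} for the link between weak convergence and semicontinuity. Those two results together would give the first inequality of \eqref{eq:main}. Lemma~\ref{lem:mass} uses neither of them, and it also handles the subsequences prescribed in \cite{LG}, along which the upper and lower limits may differ. For the last inequality of \eqref{eq:main}, and for the passage from sizes to minimizers, we keep the short arguments of \cite{LG}.

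Theorem 21 of \cite{LG} adds to \eqref{eq:main} bounds on the size of a limit set and a criterion for equality. These cannot be proved exactly as printed. Remark~\ref{rem:compare} lists the corrections, and Section~\ref{sec:ex} gives the counterexamples.

\section{First properties}

\subsection{Existence}

\begin{thm}[Existence of a minimum]\label{thm:exist}
For every Borel probability measure $\mu$ on $E$, the set $\mathcal{S}^\alpha$ is not empty.
\end{thm}

\subsection{\texorpdfstring{Regularity of $\tau$}{Regularity of tau}}

The two ends of \eqref{eq:main} agree under the hypothesis
\begin{itemize}
\item[(H4)] $\tau^{\alpha-}=\tau^\alpha$.
\end{itemize}
The criterion for (H4) uses the following notion.

\begin{defn}[$\F$-regularity]
The measure $\mu$ is \textbf{$\F$-regular} if, whenever $B\subset C$ are in $\F$, $\delta>0$ and $\mu(B^\delta\cap C)>\mu(B)$, the set $B^\delta\cap C$ contains some $A\in\F$ with $\mu(A)>\mu(B)$.
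\end{defn}

The sets $A$ obtained for different $\delta$ need not be nested, so (H2) does not apply to them. We use its variant for arbitrary sequences:
\begin{itemize}
\item[(H2$'$)] if $A_n,B\in\F$ and $\Haus(A_n|B)\to0$, then $\limsup_n\tau(A_n)\leq\tau(B)$.
\end{itemize}

\begin{prop}[Left continuity]\label{prop:cont}
If $\mu$ is $\F$-regular and has connected support, then \textnormal{(H2$'$)} implies \textnormal{(H4)}.

Moreover, \textnormal{(H2$'$)} is automatic if $\tau$ is the restriction of a finite size function on a stable class $\mathcal{G}\supset\F$ that is closed under finite unions, such as the class of all closed sets.
\end{prop}

\section{Consistency}

\subsection{\texorpdfstring{$\tau$-tightness}{tau-tightness}}

\begin{defn}[$\tau$-tightness]
Let $(\mu_n)_{n\geq1}$ be random probability measures that almost surely converge weakly to $\mu$. The sequence is \textbf{$\tau$-tight} if, for each $\delta>0$ and each $B\in\F$ of finite size, the following holds almost surely. Whenever $C\in\F$ contains $B$ and $\liminf_n\mu_n(C)\geq\mu(B)$, some $A\in\F$ of finite size satisfies
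\[
B\subset A\subset B^\delta\cap C\qquad\text{and}\qquad\liminf_n\mu_n(A)\geq\mu(B).
\]
\end{defn}

The empirical measures of an i.i.d.\ sample of law $\mu$ are $\tau$-tight. They almost surely converge weakly to $\mu$ \cite[Theorem 11.4.1]{Dud}, and the strong law of large numbers allows the choice $A=B$.

\subsection{\texorpdfstring{$\tau$-consistency}{tau-consistency}}

\begin{thm}[Consistency]\label{thm:main}
Let $(\mu_n)_{n\geq1}$ be a $\tau$-tight sequence with limit $\mu$. Almost surely, the following holds for every choice of $B_n^\alpha\in\mathcal{S}_n^\alpha$, with $\mu_n^\alpha=\mu_n(\cdot|B_n^\alpha)$.
\begin{itemize}
\item[(a)] The inequalities \eqref{eq:main} hold.
\item[(b)] If a subsequence $(\mu_{n_k}^\alpha)_{k\geq1}$ converges weakly, then $B_\infty^\alpha=\lim_kB_{n_k}^\alpha$ satisfies $\mu(B_\infty^\alpha)\geq1-\alpha$ and
\[
\tau^\alpha\leq\tau(B_\infty^\alpha)\leq\liminf_k\tau(B_{n_k}^\alpha)\leq\limsup_n\tau(B_n^\alpha)\leq\tau^{\alpha-}.
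\]
\item[(c)] If $E$ is Polish, $(\mu_n^\alpha)_{n\geq1}$ is relatively compact for weak convergence, hence totally bounded in any metric for that topology.
\item[(d)] Under \textnormal{(H4)}, all the terms of the chains in \textnormal{(a)} and \textnormal{(b)} are equal. This is the case if $\mu$ is $\F$-regular with connected support and \textnormal{(H2$'$)} holds.
\end{itemize}
\end{thm}

\begin{rem}[Comparison with the original statement]\label{rem:compare}
We read the converging subsequence of \cite[Theorem 21]{LG} as a subsequence of $(\mu_n^\alpha)$, as the proof given there does. Three differences remain.
\begin{enumerate}
\item The lower limit in (b) is taken along the subsequence. With $\liminf_n$ in its place, the second inequality is false in general (Example~\ref{ex:slide}). By (b), it is true under (H4), and for every subsequence that realizes $\liminf_n\tau_n^\alpha$.
\item The criterion in (d) includes (H2$'$). Without it the criterion is false, and so is \cite[Proposition 16]{LG} (Examples~\ref{ex:slide} and~\ref{ex:inf}).
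\item The size of $B_\infty^\alpha$ is not defined in \cite{LG} when $B_\infty^\alpha\notin\F$. We use \eqref{eq:ext}; an arbitrary extension of $\tau$ would not do (Example~\ref{ex:three}).
\end{enumerate}
\end{rem}

\subsection{Minimizer consistency}

Let $d_\F$ be a metric on $\F$, and let it define the contrast $\Haus$ between subsets of $\F$. It is tied to the size by the hypothesis
\begin{itemize}
\item[(H5)] if $A_n,B\in\F$, $B=\lim_nA_n$ and $\tau(A_n)\to\tau(B)<\infty$, then $d_\F(A_n,B)\to0$.
\end{itemize}

\begin{thm}[Consistency of the minimizers]\label{thm:min}
Let $(\mu_n)_{n\geq1}$ be a $\tau$-tight sequence with limit $\mu$. Suppose $\tau^\alpha<\infty$, \textnormal{(H4)} and \textnormal{(H5)}. Then $\Haus(\mathcal{S}_n^\alpha|\mathcal{S}^\alpha)\to0$ almost surely.
\end{thm}

This is \cite[Theorem 22]{LG} without completeness or $\F$-regularity. The finiteness of $\tau^\alpha$ is implicit there, and is needed to apply (H5).

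\section{Examples}\label{sec:ex}

These examples justify Remark~\ref{rem:compare}. The proofs do not depend on them. In all three, $\alpha=1/2$.

\begin{exe}[Sliding intervals]\label{ex:slide}
Let $E=[0,2]$, let $\mu$ be uniform on $[0,1]$, and let $\F$ consist of $E$ and the intervals $I_t=[t,t+1]$ for $0\leq t\leq1$. This class is stable because $t$ ranges over a compact set. Put $\tau(A)=1$ if $A$ meets $[0,1/2)$, and $\tau(A)=0$ otherwise. Then (H1) is clear, (H2) holds because decreasing sequences in $\F$ are eventually constant, and (H3) holds because $[0,1/2)$ is open in $E$.

The support of $\mu$ is connected, and $\mu$ is $\F$-regular. Indeed, $B\subset C$ and $\mu(B^\delta\cap C)>\mu(B)$ force $C=E$ and $B=I_t$ with $t>0$, and then $A=I_s$ works for $s$ slightly below $t$. Yet $\mu(I_t)=1-t$ gives $\tau^\alpha=0$ and $\tau^{\alpha-}=1$.

For the empirical measures, $\tau_n^\alpha=0$ if at least half of the sample lies in $[1/2,1]$, and $\tau_n^\alpha=1$ otherwise. Almost surely both cases occur infinitely often, since a simple symmetric random walk takes both signs infinitely often. So $\tau_n^\alpha$ does not converge. Along the indices where $\tau_n^\alpha=1$ we may choose $B_n^\alpha=E$. Along these indices $\mu_n^\alpha=\mu_n$ converges, and $\tau(B_\infty^\alpha)=1>0=\liminf_n\tau_n^\alpha$.
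\end{exe}

\begin{exe}[Infinite sizes]\label{ex:inf}
Let $\mu$ be uniform on $E=[0,1]$ and let $\F$ be the class of all closed sets, so that $\mu$ is $\F$-regular. Put $g=0$ on $[0,1/2]$, $g(x)=1/(x-1/2)$ for $x>1/2$, and $\tau(A)=\sup_Ag$, with $\tau(\emptyset)=0$. This is a size function, since $g$ is lower semicontinuous and its restriction to any closed set of finite size is continuous. Here $\tau^\beta<\infty$ for all $0<\beta<1$, but $\tau^\alpha=0$ and $\tau^{\alpha-}\geq2$. Thus finiteness of $\tau$ cannot be dropped from the second part of Proposition~\ref{prop:cont}.
\end{exe}

\begin{exe}[A limit outside the class]\label{ex:three}
Let $E=\{0,1,2\}$, $\F=\{\{0,1\},\{0,2\},E\}$ and $\mu_n=\mu=\delta_0$, and let $\tau$ be the cardinality. If $B_n^\alpha$ alternates between $\{0,1\}$ and $\{0,2\}$, then $\mu_n^\alpha=\delta_0$ and $B_\infty^\alpha=\{0\}\notin\F$. The cardinality of this set is less than $\tau^\alpha=2$, whereas \eqref{eq:ext} gives it size $2$.
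\end{exe}

\section{Proofs}

We use the portmanteau theorem \cite[Theorem 2.1]{Bil}: if $\nu_n\to\nu$ weakly and $V$ is open, then $\nu(V)\leq\liminf_n\nu_n(V)$, and $\nu_n(V)\to\nu(V)$ when $\nu(\partial V)=0$.

\begin{lem}\label{lem:mass}
Let $\mu_n\to\mu$ weakly, and let $B_n$ be closed sets with $\mu_n(B_n)\geq1-\alpha$. If $\mu_n(U|B_n)$ converges for every $U$ in some countable base of open sets of $E$, then $\mu(\lim_nB_n)\geq1-\alpha$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
By \eqref{eq:lim}, $E\setminus\lim_nB_n$ is the union of the basic sets $U$ that miss infinitely many $B_n$. For such a set, the convergent sequence $\mu_n(U|B_n)$ vanishes infinitely often, so it tends to $0$. Hence $\mu_n(V\cap B_n)\to0$ for any finite union $V$ of these sets, and
\[
\mu(V)\leq\liminf_n\mu_n(V)\leq\liminf_n\big(\mu_n(V\cap B_n)+\mu_n(E\setminus B_n)\big)\leq\alpha.
\]
Since the base is countable, we can let $V$ increase to $E\setminus\lim_nB_n$.
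\end{proof}

\begin{lem}\label{lem:select}
Let $\mu_n\to\mu$ weakly, and let $B_n\in\F$ with $\mu_n(B_n)\geq1-\alpha$. Then some subsequence of $(B_n)$ has a limit $B\in\F$ with
\[
\mu(B)\geq1-\alpha\qquad\text{and}\qquad\tau^\alpha\leq\tau(B)\leq\liminf_n\tau(B_n).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Fix a countable base. By diagonal extraction, pass to a subsequence along which $\tau(B_n)$ tends to its lower limit and $\mu_n(U|B_n)$ converges for every basic set $U$. By stability, a further subsequence has a limit $B\in\F$. Apply Lemma~\ref{lem:mass} and (H3) to that subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Apply Lemma~\ref{lem:select} with $\mu_n=\mu$ to a minimizing sequence, which exists because $E\in\F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
We must show $\tau^{\alpha-}\leq\tau(B)$ for $B\in\mathcal{S}^\alpha$. If $\mu(B)=1$, this follows from \eqref{eq:left}. Otherwise $d(\cdot,B)$ takes both the value $0$ and a positive value on the support of $\mu$. The support is connected, so it meets each open set $\{0<d(\cdot,B)<1/k\}$, and therefore $\mu(B^{1/k})>\mu(B)$. Regularity with $C=E$ gives $A_k\in\F$ with $A_k\subset B^{1/k}$ and $\mu(A_k)>1-\alpha$. By \eqref{eq:left} and (H2$'$), $\tau^{\alpha-}\leq\limsup_k\tau(A_k)\leq\tau(B)$.

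For the second assertion, let $A_n,B\in\F$ with $\Haus(A_n|B)\to0$, and let $C_k$ be the closure of $B\cup\bigcup_{n\geq k}A_n$. It is the limit of every subsequence of $(B\cup A_k\cup\dots\cup A_m)_{m\geq k}$, so it belongs to $\mathcal{G}$. The sets $C_k$ decrease to $B$, and $\Haus(C_k|B)\to0$. By (H1) and (H2), $\tau(A_k)\leq\tau(C_k)\to\tau(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the almost sure event where $\mu_n\to\mu$ weakly.

(a) Lemma~\ref{lem:select} applied to $(B_n^\alpha)$ gives the first inequality. For the last one, we may assume $\tau^{\alpha-}<\infty$. Fix $B\in\F$ of finite size with $\mu(B)>1-\alpha$. Almost surely, the property defining $\tau$-tightness holds for $B$ and every $\delta=1/k$. Starting from $A_0=E$ and taking $C=A_{k-1}$, we obtain sets $A_k\in\F$ of finite size, $k\geq1$, with
\[
B\subset A_k\subset B^{1/k}\cap A_{k-1}\qquad\text{and}\qquad\liminf_n\mu_n(A_k)\geq\mu(B)>1-\alpha.
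\]
Thus $\limsup_n\tau_n^\alpha\leq\tau(A_k)$ for each $k$, and $\tau(A_k)\to\tau(B)$ by (H2). Now let $B$ run through a fixed minimizing sequence for \eqref{eq:left}. Only countably many null events are discarded, and they do not depend on the choice of the $B_n^\alpha$.

(b) Suppose $\mu_{n_k}^\alpha\to\nu$ weakly. Around a given center, at most countably many spheres have positive $\nu$-mass. So $E$ has a countable base of balls $U$ with $\nu(\partial U)=0$, and $\mu_{n_k}^\alpha(U)$ converges for each of them. Lemma~\ref{lem:mass} gives $\mu(B_\infty^\alpha)\geq1-\alpha$, whence $\tau^\alpha\leq\tau(B_\infty^\alpha)$ by \eqref{eq:ext}. Next, Lemma~\ref{lem:select} applied to $(B_{n_k}^\alpha)$ gives a set $B\in\F$, which contains $B_\infty^\alpha$ because it is the limit of a further subsequence. Hence $\tau(B_\infty^\alpha)\leq\tau(B)\leq\liminf_k\tau(B_{n_k}^\alpha)$. The rest of the chain follows from (a).

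(c) On a Polish space, a family of probability measures is relatively compact if and only if it is tight (Prokhorov's theorem, \cite[Theorems 5.1 and 5.2]{Bil}). The convergent sequence $(\mu_n)$ is therefore tight, and so is $(\mu_n^\alpha)$, because $\mu_n^\alpha\leq\mu_n/(1-\alpha)$.

(d) Under (H4), the two ends of each chain coincide. The criterion is Proposition~\ref{prop:cont}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
By \eqref{eq:main} and (H4), almost surely $\mu_n\to\mu$ and $\tau_n^\alpha\to\tau^\alpha$. Fix such an outcome. If the conclusion fails, there are $\eps>0$ and, along a subsequence, sets $B_n\in\mathcal{S}_n^\alpha$ at $d_\F$-distance at least $\eps$ from $\mathcal{S}^\alpha$. By Lemma~\ref{lem:select}, a further subsequence has a limit $B\in\F$ with $\mu(B)\geq1-\alpha$ and $\tau(B)=\tau^\alpha$. Then $B\in\mathcal{S}^\alpha$, while (H5) gives $d_\F(B_n,B)\to0$ along that subsequence. This is a contradiction.
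\end{proof}

\section{Conclusion}

Existence of smallest sets, the lower bound on their sizes and the convergence of minimizers all follow from Lemma~\ref{lem:mass}, whose proof needs only a countable base and the portmanteau inequality for open sets. Completeness and Prokhorov's theorem enter only in assertion (c) of Theorem~\ref{thm:main}, which is itself a compactness statement about measures and on which nothing else depends. Like the original argument, this one gives no rate of convergence.

\end{document}
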